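# The Cost of Limited Branching in the Global Minimization of a Class of Convex-plus-Concave Functions

Claude

*Autonomous unpublished manuscript*

The minimum of a convex plus a concave function on a cube in $R^n$ can be certified by replacing the concave part with its convex envelope and then either cutting the domain or branching. We determine, function by function and up to constant factors in fixed dimension, the least number of convex programs needed when only $B$ subproblems may be created. The objective is assumed to have bounded second derivatives, and the curvature of the concave part lies between two positive bounds. If the square root of the optimality gap is Lipschitz, as it is when all minimizers are interior, the answer is the cost of pure branching plus the value of a $B$-median problem. For $B>1$ the upper bound uses a constant multiple of $B$ subproblems. Without the Lipschitz condition, a similar formula holds up to an additive logarithm.

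## 1. Introduction

Let $\Omega=[0,1]^n$ and let (P) be the problem

$$\min f(x),\qquad x\in\Omega, \tag{P}$$

where $f=h+g$, $h$ is convex, $g$ is concave, and both are continuous. Write $f^*$ for the optimal value, fix $\epsilon>0$, and put $\gamma=f^*-\epsilon$. Except in Theorem 7, we assume that $f$ is continuously differentiable and that, for some $0<m\le M$,

$$g+m|x|^2\ \text{is concave},\qquad g+M|x|^2\ \text{is convex},\qquad f-M|x|^2\ \text{is concave}. \tag{1}$$

Every $f$ whose Hessian has norm at most $M_2$ qualifies. One may take $h=M_2|x|^2$, with $M/m=3$, or $g=-M_2|x|^2/2$, with $M/m=1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $n$ and $K=M/m$.

Jacobsen and Torabi [1] solve (P) for $n=1$ without ever dividing the interval. Their program $S(y)$ replaces $g$ by its chord from the current point $y$ to the right end point $b$. It then advances $y$ to the first point where the resulting convex function falls to the incumbent level. Thus there is a single subproblem, and it shrinks toward $b$. We ask what this restriction costs, whether $b$ is the right point to shrink toward, and how much is saved by allowing $B$ subproblems.

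The step $S(y)$ is an instance of what is now called optimality-based domain reduction, and is related to Tuy's cuts [2]. Caprara, Locatelli and Monaci [3, 4] study the limit of iterated reductions. Kojima and Takeda [5] bound from above the number of rounds of successive convex relaxation. Basu, Conforti, Di Summa and Jiang [6] compare cutting with branching in mixed-integer optimization, and we borrow their notion of a branch-and-cut proof. Pirani [7] bounds the number of tangent planes to $h$ used by a method which solves a nonconvex subproblem at each step. Such cuts lie in the space of the epigraph and are outside our model.

Integral formulas for the cost of a given instance are known in Lipschitz optimization; see Hansen, Jaumard and Lu [8], Bachoc, Cesari and Gerchinovitz [9], and Zhao [10]. Related counts for second-order bounds arise in the cluster problem [11]. None of these results limits the amount of branching.

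Put

$$r(x)=\big((f(x)-f^*+\epsilon)/M\big)^{1/2}.$$

We show that, when $r$ is 1-Lipschitz, the least cost with $B$ subproblems is governed by

$$\int_\Omega \frac{dx}{r(x)^{n}}\;+\;\min_{|A|\le B}\int_\Omega\frac{d(x,A)}{r(x)^{n+1}}\,dx ,$$

where $d$ is Euclidean distance. The first term is the expected analogue of the Lipschitz formulas. The second, which appears to be new, is the price of limited branching. In particular, a method which never branches should shrink the domain toward a Fermat–Weber point of the density $r^{-(n+1)}$. The lower bound holds for every rule of cutting and branching based on the convex envelope of $g$.

Section 2 states the result precisely and proves the lower bound, and Section 3 gives a procedure which attains it. Section 4 treats nonsmooth functions and stronger cuts, Section 5 treats boundary minimizers, and Section 6 contains examples.

## 2. Main Results

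For a nonempty polytope $X\subseteq\Omega$, let $g_X$ be the convex envelope of $g$ on $X$, and let

$$L(X)=\{x\in X\mid h(x)+g_X(x)\le\gamma\}.$$

This set is convex. For $n=1$, the program $S(y)$ at level $\gamma$ finds the left end of $L([y,b])$.

A *certificate* is a finite rooted tree of nonempty polytopes, with root $\Omega$, in which each node $X$ is of one of three kinds.

(i) A *cut node* has one child $X\cap H$, where $H$ is a closed half-space containing $L(X)$.

(ii) A *branching node* has two or more children, whose union is $X$.

(iii) A *leaf* has $L(X)=\emptyset$.

Each cut and each leaf is verified by one convex program, and their total number is the *cost*. Let $T_B$ be the least cost of a certificate with at most $B$ leaves. A method which works at levels $UB-\epsilon$, with incumbents $UB\ge f^*$, also produces a certificate, since $L(X)$ grows with the level. So does a method which uses a weaker relaxation of $g$.

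For a positive function $s$ on $\Omega$ and a nonempty finite set $A\subseteq\Omega$, whose points we call *anchors*, define

$$I(s,A)=\int_\Omega\Big(\frac1{s(x)^n}+\frac{d(x,A)}{s(x)^{n+1}}\Big)dx,\qquad \Phi_B(s)=1+\min_{|A|\le B}I(s,A).$$

THEOREM 1. *Assume (1), and let $r$ be 1-Lipschitz. Then $T_1\asymp\Phi_1(r)$. There is an integer $\kappa$, depending only on $n$, such that for every $B\ge1$*

$$T_{\kappa B}\lesssim\Phi_B(r)\lesssim T_B .$$

*The upper bound needs branching only on coordinate hyperplanes.*

The Lipschitz condition holds if $f$ extends differentiably to $R^n$ with $f\ge f^*$ and $f-M|x|^2$ concave. Indeed,

$$f^*\le f\big(x-\nabla f(x)/2M\big)\le f(x)-|\nabla f(x)|^2/4M,$$

which gives $|\nabla r|\le1$. If we know only that all global minimizers are interior, the same argument applies in a neighborhood of them. By compactness the condition then holds on $\Omega$ once $M$ is enlarged, by an amount which depends on $f$ but not on $\epsilon$.

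Theorem 1 will follow from Theorems 2–6. We begin by measuring the error of the envelope. Let $V_X(x)$ be the supremum of $\sum\lambda_i|x_i-x|^2$ over all convex combinations $x=\sum\lambda_ix_i$ of points of $X$. Jensen's inequality and (1) give $mV_X\le g-g_X\le MV_X$. A point $x\in X$ lies outside $L(X)$ exactly when $g(x)-g_X(x)<Mr(x)^2$. Therefore

$$V_X(x)<r(x)^2\ \Longrightarrow\ x\notin L(X)\ \Longrightarrow\ V_X(x)<Kr(x)^2. \tag{2}$$

Moreover, if $x\in[u,w]\subseteq X$ and $c\in R^n$, then

$$|x-u|\,|x-w|\ \le\ V_X(x)\ \le\ \max_{y\in X}|y-c|^2-|x-c|^2. \tag{3}$$

The first inequality comes from writing $x$ as a combination of $u$ and $w$. The second comes from $\sum\lambda_i|x_i-x|^2=\sum\lambda_i|x_i-c|^2-|x-c|^2$.

The next theorem says that a discarded piece is small, and that it is also thin whenever the polytope contains a distant point.

THEOREM 2. *Let $s\ge r$ be 1-Lipschitz, let $C\subseteq X\setminus L(X)$ be convex, and let $c\in X$. Then*

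$$\int_C\Big(\frac1{s(x)^n}+\frac{|x-c|}{s(x)^{n+1}}\Big)dx\lesssim1 .$$

*Proof.* We may assume that $C$ has positive volume. By (2) and (3),

$$|x-u|\,|x-w|\le Ks(x)^2\quad\text{whenever } x\in C,\ x\in[u,w]\subseteq X. \tag{4}$$

Only this property will be used. It passes to the closure of $C$: contract $x,u,w$ toward an interior point of $C$ and take a limit. So let $C$ be closed, with diameter $\ell$, and put $\sigma=\min_Cs$.

Given $x\in C$, choose $w\in C$ with $|x-w|\ge\ell/2$. Let $y\in[x,w]$ be at distance $t=|x-w|/(4K+1)$ from $x$. By (4), $4Kt^2\le Ks(y)^2$. Hence

$$s(x)\ge s(y)-t\ge t\ge\ell/(8K+2).$$

Thus $\ell\lesssim\sigma$, and $s\le\sigma+\ell\lesssim\sigma$ on $C$. In particular, $\int_Cs^{-n}\lesssim1$.

For the second term, use polar coordinates about $c$, and let $R=\max_C|x-c|$. Suppose the ray $c+t\theta$, $|\theta|=1$, meets $C$ for $t_1\le t\le t_2$. Apply (4) to the segment $[c,c+t_2\theta]$ at the point $t=(t_1+t_2)/2$. This gives $t_2^2-t_1^2\lesssim\sigma^2$, so

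$$\int_{t_1}^{t_2}t^n\,dt\lesssim R^{n-1}\sigma^2 .$$

The set $C$ lies in a ball of radius $\ell$ whose center is at distance $R$ from $c$. The directions $\theta$ which meet $C$ therefore have measure $\lesssim(\ell/R)^{n-1}$, a bound which is trivial if $R<2\ell$ or $n=1$. Consequently

$$\int_C|x-c|\,dx\lesssim\ell^{n-1}\sigma^2\lesssim\sigma^{n+1}.\qquad∎$$

THEOREM 3. *If $s\ge r$ is 1-Lipschitz, then $\Phi_B(s)\lesssim T_B$.*

*Proof.* Take a certificate with at most $B$ leaves, and form $A$ by choosing one point in each leaf. Every node contains a leaf, and hence a point of $A$. The leaves, together with the sets $X\setminus H$ at the cut nodes, are convex and cover $\Omega$. Apply Theorem 2 to each of them, with $c$ a point of $A$ in the corresponding node, and add. This bounds $I(s,A)$ by a constant times the cost, which is at least 1. ∎

We now exhibit a cut which is always available.

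THEOREM 4. *Let $0<s\le r$ be 1-Lipschitz, let $c\in R^n$, and let $v$ be a point of $X$ farthest from $c$. Then $L(X)$ is contained in*

$$H(v)=\{x\mid\langle v-c,\,v-x\rangle\ge s(v)^2/8\}.$$

*Proof.* We have the identity

$$2\langle v-c,\,v-x\rangle=|v-x|^2+\big(|v-c|^2-|x-c|^2\big). \tag{5}$$

For $x\in X$, both terms on the right are nonnegative. If also $x\notin H(v)$, each is less than $s(v)^2/4$. The first bound gives $s(x)>s(v)/2$. The second, with (3), gives $V_X(x)<s(v)^2/4<r(x)^2$. Now apply (2). ∎

## 3. The Algorithm

The data are a polytope $X_0\subseteq\Omega$, an anchor $c$, which need not lie in $X_0$, and a 1-Lipschitz function $0<s\le r$.

*Step* 0. Set $X=X_0$.

*Step* 1. Select a vertex $v$ of $X$ farthest from $c$.

*Step* 2. If $X\cap H(v)=\emptyset$, stop. By Theorem 4, $X$ is a leaf.

*Step* 3. Replace $X$ by $X\cap H(v)$ and go to Step 1.

The cost is the number of points selected. To count them, write $\delta_W$ for the diameter of a closed dyadic cube $W\subseteq\Omega$, and call $W$ *fine* if $4\delta_W\le\min_Ws$. The maximal fine cubes form a finite tiling $\mathcal W$ of $\Omega$. A fine cube is a leaf by (2), since $V_W\le\delta_W^2<r^2$ on $W$.

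If $\Omega$ is fine, then $T_B=1$ and $\Phi_B(s)\asymp1$, so we exclude this case. Every $W\in\mathcal W$ then has a parent which is not fine, and the Lipschitz condition gives

$$4\delta_W\le s\le10\,\delta_W\quad\text{on }W. \tag{6}$$

Integrating cube by cube, we obtain

$$I(s,A)\asymp\sum_{W\in\mathcal W}\Big(1+\frac{d(W,A)}{\delta_W}\Big). \tag{7}$$

THEOREM 5. *The algorithm selects at most $2+d(W,c)/\delta_W$ points in each $W\in\mathcal W$. In particular it terminates, and $T_1\lesssim\Phi_1(s)$.*

*Proof.* Suppose $v,v'\in W$, and $v'$ is selected after $v$. Then $v'\in H(v)$, so (5) and (6) give

$$|v-c|^2-|v'-c|^2\ge s(v)^2/4-\delta_W^2\ge3\delta_W^2 .$$

On $W$, the function $|x-c|^2$ varies by at most $2d(W,c)\delta_W+\delta_W^2$. This proves the first assertion. For the last, take $X_0=\Omega$ and the best anchor, and use (7). ∎

With several anchors, it is tempting to branch into their Voronoi cells. However, many thin cells may cross the same cube $W$, and each would pay for it. We use instead the following variant of the approximate Voronoi diagrams of Har-Peled [12] and Arya and Malamatos [13], which is proved in the Appendix. Two sets *overlap* if their interiors meet.

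THEOREM 6. *Let $\mathcal W$ be a finite tiling of $\Omega$ by dyadic cubes, and let $1\le|A|\le B$. Successive coordinate splits divide $\Omega$ into at most $\kappa B$ boxes $X$, with anchors $c_X\in A$, so that*

(i) *each $W\in\mathcal W$ overlaps at most $n2^{n+1}$ boxes;*

(ii) *if $W$ overlaps $X$, then $d(W,c_X)\le5\,d(W,A)+4\delta_W$.*

Branch into these boxes and run the algorithm on each, with its own anchor. Each box is covered by the cubes which overlap it. By Theorem 5 and (7), the total cost is $\lesssim I(s,A)$. Hence

$$T_{\kappa B}\lesssim\Phi_B(s)\quad\text{for every 1-Lipschitz } s \text{ with } 0<s\le r. \tag{8}$$

Taking $s=r$ in Theorem 3, Theorem 5 and (8) completes the proof of Theorem 1.

Observe also that $\mathcal W$ itself gives a certificate with no cuts, of cost $\asymp1+\int r^{-n}$. Under the hypotheses of Theorem 1, therefore, cuts improve on the best pure branching by at most a constant factor.

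## 4. Discussion and Modifications of the Algorithm

Theorem 1 concerns the cheapest certificate. Its lower bound applies even to methods which know $f^*$, while the procedure of Section 3 is given $r$ and the anchors. The following modification needs neither, and needs no smoothness, but its guarantee is only a worst-case one. The device of adding a ball to a convex body is familiar from polytope approximation [14].

THEOREM 7. *Let $h$ be convex and $g$ concave, both continuous, and let $g$ have a supergradient of norm at most $G$ at each point of $\Omega$. Without branching or knowledge of $f^*$, an $\epsilon$-optimal point can be found and certified with at most $C_n(1+G/\epsilon)^{(n+1)/2}$ convex programs, where $C_n$ depends only on $n$.*

*Proof.* Start with $X=\Omega$ and $UB=\infty$. Let $v$ be a vertex minimizing $g$ on $X$, let $p$ be such a supergradient at $v$, and put $H=\{x\mid\langle p,x-v\rangle\ge\epsilon/2\}$. Let $\hat x$ minimize $h$ on

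$$\{x\in X\mid\langle p,x-v\rangle\le\epsilon/2\},$$

and replace $UB$ by $\min\{UB,f(\hat x)\}$. Since $g(\hat x)\le g(v)+\epsilon/2$, every $x\in X\setminus H$ satisfies

$$h(x)+g_X(x)\ge h(\hat x)+g(v)\ge f(\hat x)-\epsilon/2>UB-\epsilon .$$

Thus the cut is valid. If $X\cap H$ is empty, stop; every point has then been discarded, and $f^*\ge UB-\epsilon$. Otherwise repeat with $X\cap H$.

Let $U$ be the unit ball and $t=\min\{1,\epsilon/2G\}$. Since $d(v,H)\ge t$, the set $(X\cap H)+U$ misses an open cap of height $t$ of the ball $v+U$. Each cut therefore lowers the volume of $X+U$ by at least a constant times $t^{(n+1)/2}$. This volume is initially at most $3^n$. ∎

The exponent cannot be improved in our model. For $h=|x|^2$ and $g=-|x|^2$, Theorem 1 gives $T_1\asymp\epsilon^{-(n+1)/2}$ as $\epsilon\to0$, while pure branching costs $\asymp\epsilon^{-n/2}$.

One might blame the loss on forming the envelope over all of $X$. Call a cut *local* if $h+g_C>\gamma$ on $X\setminus H$, where $C$ is the closure of $X\setminus H$. Every ordinary cut is local, since $g_C\ge g_X$ on $C$. For $n=1$, local cuts do remove the loss in this example, because intervals of length $\sqrt\epsilon$ can be discarded one after another. This remedy is peculiar to one dimension. (Removing small slices is also the basic operation in the theory of dentability; see [15] for its connection with differences of convex functions.)

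THEOREM 8. *Let $n\ge2$, $h=|x|^2$, $g=-|x|^2$, and let $\epsilon$ be small. Even if local cuts are allowed, a certificate without branching has $\gtrsim\epsilon^{-(n+1)/2}$ cuts, and one of its polytopes has $\gtrsim\epsilon^{-(n-1)/2}$ facets.*

*Proof.* Here $h+g_C=-V_C$. Applying (3) at midpoints shows that every discarded piece, and also the leaf, has diameter at most $\ell=2\sqrt\epsilon$.

Ignore cuts which remove nothing. Consider a cut $H=\{x\mid\langle\nu,x\rangle\le\beta\}$ with $|\nu|=1$. Let $v$ maximize $\langle\nu,\cdot\rangle$ on $X$, and let $t=\langle\nu,v\rangle-\beta$ be the depth of the cut. The volume removed is $\lesssim\ell^{n-1}t$.

For $x\in X\cap H$, the segment $[v,x]$ meets the boundary of $H$ at a point $y\in C$. Thus $t\le|y-v|\le\ell$. If $\theta$ is a unit vector with $|\theta-\nu|\le t/2\ell$, then $\langle\theta,y-v\rangle\le-t/2$, and hence $\langle\theta,x-v\rangle\le-t/2$. So the support function of $X$ drops by at least $t/2$ on a set of directions of measure $\gtrsim(t/\ell)^{n-1}$.

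The integral of the support function over the sphere is initially bounded and is always nonnegative. Also, the $N$ cuts remove at least half of the volume. Their depths therefore satisfy

$$\sum t_i^n\lesssim\ell^{n-1},\qquad\sum t_i\gtrsim\ell^{1-n}.$$

Hölder's inequality $(\sum t_i)^n\le N^{n-1}\sum t_i^n$ now yields $N\gtrsim\ell^{-(n+1)}$.

Since the pieces are small, some node $X$ has volume between $1/4$ and $1/2$. By the relative isoperimetric inequality for the cube, the part of its boundary interior to $\Omega$ has area $\gtrsim1$. A facet meeting the interior of $\Omega$ lies in the closure of a discarded piece, so its area is $\lesssim\ell^{n-1}$. Hence there are $\gtrsim\ell^{1-n}$ facets. ∎

## 5. Minimizers on the Boundary

At a boundary minimizer the gradient need not vanish, and $r$ need not be Lipschitz uniformly in $\epsilon$. We therefore replace $f$ by its Moreau envelope, that is, we replace $r$ by

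$$\rho(x)=\min_{y\in\Omega}\big(r(y)^2+|x-y|^2\big)^{1/2}.$$

This is the distance from $(x,0)$ to the graph of $r$. It is 1-Lipschitz, and $(\epsilon/M)^{1/2}\le\rho\le r$.

THEOREM 9. *Assume (1), with no Lipschitz condition on $r$. For every $B\ge1$,*

$$T_{\kappa B}\lesssim\Phi_B(\rho),\qquad\Phi_{3^nB}(\rho)\lesssim T_B+\log(2+M/\epsilon).$$

*Proof.* The first inequality is (8). For the second, form $\mathcal W$ with $s=\rho$; as before, we may assume that $\Omega$ is not fine. For each $W\in\mathcal W$, choose $x_W\in W$ and a point $y_W$ attaining the minimum in $\rho(x_W)$. By (6), both $r(y_W)$ and $|x_W-y_W|$ are at most $10\delta_W$. Let $F_W$ be the face of $\Omega$, possibly $\Omega$ itself, which has $y_W$ in its relative interior.

By optimality, the gradient of $r^2$ at $y_W$ agrees with $2(x_W-y_W)$ in the directions of $F_W$. Since $r^2-|x|^2$ is concave, every $z\in F_W$ satisfies

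$$r(z)^2\le r(y_W)^2+2\langle x_W-y_W,z-y_W\rangle+|z-y_W|^2\le(10\delta_W+|z-y_W|)^2 .$$

Let $F$ be a face of dimension $k\ge1$ which occurs among the $F_W$. Then

$$s_F(z)=\min_{W:\,F_W=F}\big(10\delta_W+|z-y_W|\big)$$

is a 1-Lipschitz majorant of $r$ on $F$.

Take a cheapest certificate with at most $B$ leaves. Consider the nodes which meet $F$ but have no child meeting $F$. None is a descendant of another, so there are at most $B$ of them. Choose a point of $F$ in each, and call the resulting set $A_F$. Every node which meets $F$ contains a point of $A_F$. Moreover, (4) holds for $C\cap F\subseteq X\cap F$ with $s=s_F$. The proofs of Theorems 2 and 3, in dimension $k$, therefore give

$$\int_F\Big(\frac1{s_F(z)^k}+\frac{d(z,A_F)}{s_F(z)^{k+1}}\Big)dz\lesssim T_B. \tag{9}$$

Let $A$ consist of all the sets $A_F$ and the vertices of $\Omega$, so that $|A|\le3^nB$. It remains to bound the sum in (7).

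Suppose $F_W=F$ has dimension $k\ge1$. The set $D_W=\{z\in F\mid|z-y_W|\le\delta_W\}$ has $k$-dimensional volume $\gtrsim\delta_W^k$. On it, $s_F(z)\le11\delta_W$ and $d(z,W)\le11\delta_W$. Hence

$$1+\frac{d(W,A)}{\delta_W}\lesssim\int_{D_W}\Big(\frac1{\delta_W^k}+\frac{d(z,A_F)}{\delta_W^{k+1}}\Big)dz .$$

A given $z$ belongs to $D_W$ for a bounded number of cubes of each size, and only for sizes $\delta_W\ge s_F(z)/11$. Summing the two geometric series and using (9), we see that the cubes with $F_W=F$ contribute $\lesssim T_B$.

If $F_W$ is a vertex, then $W$ lies within $10\delta_W$ of that vertex, and contributes at most 11. The number of such cubes of each size is bounded. By (6), the number of sizes is $\lesssim\log(2+M/\epsilon)$. ∎

The logarithm cannot be omitted. For $n=1$, $f=x$, $g=-x^2$ and $M=1$, the root is a leaf, whereas $\rho\le(x^2+\epsilon)^{1/2}$ and so $\int\rho^{-1}\gtrsim\log(1/\epsilon)$.

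## 6. Examples

The hypotheses of Theorem 1 are in force throughout this section. In statements about small $\epsilon$, constants may also depend on $f$. Let $Z$ be the set of global minimizers.

*Problem* 1. Let $n=1$, and iterate the program $S(y)$ of [1] at level $\gamma$, starting from $y=0$. The number of programs solved is

$$\asymp\ 1+\int_0^1\Big(\frac1{r(x)}+\frac{1-x}{r(x)^2}\Big)dx .$$

For the lower bound, take $A=\{1\}$ in the proof of Theorem 3. For the upper bound, note that each iterate $y$ is the point of $[y,1]$ farthest from $c=1$. By Theorem 4, all later iterates lie in $H(y)$, and the proof of Theorem 5 uses nothing more.

If $Z$ is a single nondegenerate interior minimizer, this count is of order $\epsilon^{-1/2}$. Moving the anchor from the end point to the minimizer lowers it to order $\log(1/\epsilon)$.

*Problem* 2. Let $Z$ consist of $p$ interior points, with $f-f^*\asymp d(x,Z)^2$. In every dimension,

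$$T_B\asymp\log(1/\epsilon)\quad\text{if }B\ge p,\qquad T_B\asymp\epsilon^{-1/2}\quad\text{if }B<p .$$

Indeed, $r\asymp\sqrt\epsilon+d(x,Z)$, so a neighborhood of each minimizer contributes order $\log(1/\epsilon)$ to $\int r^{-n}$ and order $\epsilon^{-1/2}$ to $\int r^{-(n+1)}$.

If $B\ge p$, branch into the Voronoi cells of $Z$ and anchor each at its minimizer. By Theorem 5 the cost is $\lesssim p\,I(r,Z)\lesssim\log(1/\epsilon)$, and Theorem 3 gives the converse.

If $B<p$, let $2\eta$ be the least distance between minimizers. For any $B$ anchors, some minimizer is at distance at least $\eta$ from all of them. Hence $\epsilon^{-1/2}\lesssim\Phi_B(r)\lesssim T_B\le T_1\lesssim\epsilon^{-1/2}$.

*Problem* 3. Let $Z$ be a compact smooth manifold of dimension $k\ge1$ in the interior of $\Omega$, with $f-f^*\asymp d(x,Z)^2$, or let $f$ be constant and $k=n$. Then, uniformly in $B$,

$$T_B\asymp\epsilon^{-k/2}+B^{-1/k}\,\epsilon^{-(k+1)/2}.$$

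Here $\int r^{-n}\asymp\epsilon^{-k/2}$ and $\int r^{-(n+1)}\asymp\epsilon^{-(k+1)/2}$, and the tube $d(x,Z)\le\sqrt\epsilon$ carries a fixed fraction of each integral. Spreading $B$ anchors evenly over $Z$ gives $d(x,A)\lesssim r(x)+B^{-1/k}$, and hence the upper bound for $\Phi_B(r)$.

For the lower bound, let $t$ be a small fixed multiple of $B^{-1/k}$. If $t<\sqrt\epsilon$, the term $\epsilon^{-k/2}$ suffices. Otherwise a ball of radius $t$ contains a fraction $\lesssim t^k$ of the tube, so half of the tube is at distance at least $t$ from any $B$ anchors.

Thus $\Phi_B(r)$ has the stated order, and multiplying $B$ by $\kappa$ changes it by a bounded factor. Theorem 1 gives the result, with $T_B\le T_1$ covering the case $B<\kappa$.

## 7. Appendix

We prove Theorem 6. Call a dyadic cube $Q$ *crowded* if it is a union of cubes of $\mathcal W$ and there are $a,a'\in A$, both within $10\delta_Q$ of $Q$, with $|a-a'|\ge\delta_Q$.

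*There are $\lesssim B$ crowded cubes.* List $A$ in farthest-first order [16]. That is, $a_1$ is arbitrary, and $a_j$ is a point of $A$ farthest from $\{a_1,\dots,a_{j-1}\}$, at distance $e_j$. Put $e_1=\infty$. The $e_j$ are nonincreasing.

Let $Q$ be crowded. Every point of $A$ is at distance less than $\delta_Q/2$ from the initial segment $\{a_j\mid e_j\ge\delta_Q/2\}$. Hence $a$ and $a'$ are near two distinct members of this segment, both within $10.5\,\delta_Q$ of $Q$. The later of these, say $a_j$, satisfies $\delta_Q/2\le e_j\le22\delta_Q$. Given $j$, this leaves a bounded number of sizes for $Q$ and a bounded number of positions for each size.

*Construction of the boxes.* Take $\Omega$ and the crowded cubes, and adjoin the smallest dyadic cube containing each pair of them. This is the closure under least common ancestors in the dyadic tree, so it at most doubles the family. Call the result $\mathcal T$. Its members are unions of cubes of $\mathcal W$. For $Q\in\mathcal T$, each dyadic child of $Q$ contains at most one of the maximal members of $\mathcal T$ properly inside $Q$.

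Process $Q=\Omega$ as follows. If $Q$ contains no smaller member of $\mathcal T$, it is a final box. Otherwise split it into its $2^n$ children. A child containing no member is final. In a child containing a maximal member $Q'$, split off at most $2n$ final boxes along the facet hyperplanes of $Q'$, and process $Q'$ in the same way. Give all final boxes produced at $Q$ the anchor $c_Q$, a point of $A$ nearest to $Q$.

At most $n2^{n+1}$ boxes are produced at each member of $\mathcal T$, so there are at most $\kappa B$ in all. A cube $W\in\mathcal W$ overlaps only boxes produced at the smallest member $Q$ containing it. This proves (i).

*The anchors.* For this $W$ and $Q$, let $a\in A$ be nearest to $W$, and put $t=d(W,a)$ and $e=|a-c_Q|$. Since $d(W,c_Q)\le t+e$, it suffices to show that $e\le4(t+\delta_W)$.

Suppose not. We have $d(Q,c_Q)\le d(Q,a)\le t$, so $e\le2t+\delta_Q<e/2+\delta_Q$. Thus $\delta_W<e/4<\delta_Q/2$. There is therefore a dyadic cube $Q'$ with $W\subseteq Q'\subsetneq Q$ and $e/8<\delta_{Q'}\le e/4$. Both $a$ and $c_Q$ lie within $t+e<5e/4<10\delta_{Q'}$ of $Q'$, and $|a-c_Q|\ge\delta_{Q'}$. Hence $Q'$ is crowded, contrary to the minimality of $Q$. This proves (ii). ∎
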